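\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{h^{\star}}
\newcommand{\hh}{\hat h}

\title{A Short Proof for Agnostic PAC Learning\\ in the Small Error Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

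\begin{document}
\maketitle

\begin{abstract}
How well a class of VC dimension $d$ can be learned from $m$ examples depends on the error $\tau$ of its best hypothesis. With $\eps=(d+\ln(1/\delta))/m$, Asilis, H{\o}gsgaard, and Velegkas (NeurIPS~'25) gave a learner whose error is at most the smaller of $2.1\tau+O(\sqrt{\tau\eps}+\eps)$ and $\tau+O(\sqrt{\tau\eps}+\eps\ln^5(m/d))$. The optimal bound $\tau+O(\sqrt{\tau\eps}+\eps)$ has since been proved by Mathiasen, Qian, and Zhivotovskiy, and more simply by Hanneke and Shaeiri. Both proofs pass a leave-one-out inequality through a forward martingale, a reverse martingale, and a separate validation stage.

We show that one change of measure can replace all three. Our learner bags ERM on half of the sample and thresholds the vote. It draws the half and the threshold with probability proportional to $\exp(-\lambda\sqrt M)$, where $M$ counts mistakes on the other half. This gives a proof of the optimal bound, and hence of the theorem of Asilis et al., in under two pages. The only results it cites are Bernstein's inequality and the classical Rademacher bound for VC classes.
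\end{abstract}

\section{Introduction}

In binary classification, a learner sees $m$ examples drawn independently from an unknown distribution $\cD$ over $\cX\times\{\pm1\}$. It must produce a classifier $f$ with small error $\ls_\cD(f)=\Prob_{(x,y)\sim\cD}[f(x)\ne y]$. The PAC model \citep{valiant} measures success against a class $\cH$ of VC dimension $d$: with probability at least $1-\delta$, the error should be close to $\tau=\min_{h\in\cH}\ls_\cD(h)$. Throughout, we write
\[
\eps=\frac{d+\ln(1/\delta)}{m}.
\]
In the \emph{realizable} case $\tau=0$, the best possible error is $\Theta(\eps)$, and Empirical Risk Minimization (ERM) can miss it by a logarithmic factor. In the \emph{agnostic} case, where $\tau$ is unrestricted, the best possible error is $\tau+\Theta(\sqrt\eps)$, and ERM attains it.

Between these extremes lies the classical lower bound $\tau+\Omega(\sqrt{\tau\eps}+\eps)$ \citep{dgl}. \citet{hlz} matched it up to a factor $\ln^5(m/d)$ on the last term. \citet{ahv} removed that factor at the price of replacing $\tau$ by $2.1\tau$, which settles the small error regime $\tau=O(\eps)$. Their main theorem gives both guarantees at once. Its proof analyzes a 27-way recursive splitting scheme by induction, adds a tie-breaking ERM, and invokes the learner of \citet{hlz} as a black box.

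The lower bound has since been matched by \citet{mqz}. The simplest proof we know of is due to \citet{hs}, and it has three stages.
\begin{enumerate}
\item[(i)] The average vote of ERM over all subsamples satisfies a leave-one-out inequality.
\item[(ii)] These votes are averaged again over prefixes of the sample. A forward and a reverse martingale then give a bound that holds with high probability.
\item[(iii)] The averaged vote is rounded to a classifier, using a threshold learned on fresh data and a dedicated validation lemma \citep[Lemma~3.3]{mqz}.
\end{enumerate}
Stage (i) takes a few lines and is the only one that uses the VC dimension. Something must follow it, since a leave-one-out bound by itself does not imply good tails \citep{acsz-neg}. We ask how little is enough.

\begin{question}\label{q}
Can one elementary step turn the leave-one-out inequality into a single classifier that has optimal error with high probability?
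\end{question}

\subsection{Overview of Main Results}

We answer Question~\ref{q} affirmatively. The result is easiest to state and prove for the square root of the error. Let $K$ be the universal constant in the Rademacher bound for VC classes (Fact~\ref{fact:rad}).

\begin{theorem}\label{thm:main}
Let $\cH\subseteq\{\pm1\}^\cX$ have VC dimension $d\ge1$, let $m\ge1$, and let $\delta\in(0,1)$. For every distribution $\cD$, Algorithm~\ref{alg} run on $S\sim\cD^m$ returns a classifier $\hh:\cX\to\{\pm1\}$ which, with probability at least $1-\delta$, satisfies
\[
\sqrt{\ls_\cD(\hh)}\;\le\;\sqrt\tau+2K\sqrt{\frac dm}+3\sqrt{\frac{\ln(5/\delta)}{m}}.
\]
\end{theorem}

The last two terms are $O(\sqrt\eps)$, so squaring gives $\ls_\cD(\hh)\le\tau+O(\sqrt{\tau\eps}+\eps)$. This is at most each of the two expressions below, where as usual $\ln(m/d)$ is read as $\max\{1,\ln(m/d)\}$.

\begin{corollary}[{\citealp[Theorem~1.1]{ahv}}]\label{cor}
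In the same setting, with probability at least $1-\delta$,
\[
\ls_\cD(\hh)\le\min\Big\{2.1\tau+O\big(\sqrt{\tau\eps}+\eps\big),\;\;
\tau+O\big(\sqrt{\tau\eps}+\eps\ln^5(m/d)\big)\Big\}.
\]
\end{corollary}

The rate in Theorem~\ref{thm:main} is that of \citet{mqz}; our contribution is the learner and its analysis. We keep stage (i), with a full proof, and dispense with stages (ii) and (iii). The starting point is that a leave-one-out inequality also bounds the \emph{average hold-out error} over all splits of the sample into two halves. We draw one split and one threshold at random, favoring those with small hold-out error. Jensen's inequality bounds the normalizing constant of this draw, and Markov's inequality then bounds the true error of its outcome. The argument needs no induction, martingale, separate validation sample, or deviation bound that is uniform over thresholds.

Like the learner of \citet{ahv}, ours is given $\delta$, does not know $\tau$, and uses random bits during training. Probabilities include these bits, and the output is an ordinary deterministic classifier. The learner of \citet{mqz} has the further merit of needing neither $\delta$ nor random bits.

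\subsection{Related Work}

The optimal realizable rate was obtained by \citet{hanneke}, following \citet{simon}. It is also attained by bagging \citep{breiman,larsen} and by a majority of three ERMs \citep{rz}. \citet{acsz} introduced prefix averaging and its two martingales as a way to pass from leave-one-out bounds to PAC bounds. Agnostic versions of that conversion appear in \citet{dky}, \citet{mqz}, and \citet{hs}.

From \citet{hs}, who treat the more general adversarially robust setting, we take the vote over all subsamples (their \emph{binomial bagging}) and its truncated leave-one-out inequality, Lemma~\ref{lem:loo} below. The central estimate in that lemma already appears in \citet[Lemma~2.1]{mqz}. Both papers round a vote by thresholding it.

Our selection step applies a standard PAC-Bayesian device: changing measure for a single draw from a data-dependent distribution \citep{catoni,bf}. Priors on subsets of the sample are familiar from PAC-Bayesian sample compression \citep{lm}, and averages of hold-out estimates were studied by \citet{bkl} and \citet{cornec}. We are not aware of an earlier use of these tools to convert a leave-one-out inequality into an optimal PAC bound.

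\section{Preliminaries}

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$, and abbreviate $W\setminus\{i\}$ to $W-i$. Given a training sequence $S=((x_i,y_i))_{i\in[m]}$ and $T\subseteq[m]$, the subsequence indexed by $T$ is $S_T$. All subsets below are sets of indices, so repeated examples cause no ambiguity.

\paragraph{Learning Theory}
The loss of a classifier $f$ on the $i$th example is $\ell_i(f)=\ind[f(x_i)\ne y_i]$, and its empirical error is $\ls_S(f)=\frac1m\sum_i\ell_i(f)$. We fix any deterministic ERM learner $\cA$ for $\cH$ and put $h_T=\cA(S_T)$. Thus $h_T$ minimizes $\sum_{i\in T}\ell_i(h)$ over $h\in\cH$, and $h_\emptyset$ is a fixed member of $\cH$. As in \citet{ahv}, we assume that some $\hs\in\cH$ has $\ls_\cD(\hs)=\tau$. All functions of the data are assumed measurable.

\section{Proof Sketch}\label{sec:sketch}

This section defines the learner and motivates it. The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:analysis}.

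Let $k=\lfloor m/2\rfloor$ and $n=m-k$. A \emph{candidate} is a pair $(U,u)$, where $U\subseteq[m]$ has size $k$ and $u\in[0,1]$ is a threshold. Its classifier and its number of hold-out mistakes are
\begin{equation}\label{eq:cand}
f_{U,u}(x)=\begin{cases}+1&\text{if } 2^{-k}\sum_{T\subseteq U}\ind[h_T(x)=+1]>u,\\ -1&\text{otherwise,}\end{cases}
\qquad\quad
M(U,u)=\sum_{i\notin U}\ell_i(f_{U,u}).
\end{equation}
For a fixed candidate, $f_{U,u}$ depends only on $S_U$, so $M(U,u)/n$ is a genuine hold-out estimate of its error.

\subsection{First Approach: Redrawing the Split}

Take $u=1/2$ and choose $U$ uniformly. Adding a random hold-out index $i$ to $U$ gives a uniform set $W$ of size $k+1$, within which $i$ is uniform. An average hold-out error is therefore an average leave-one-out error. By the leave-one-out inequality, the mean $\mu$ of $M(U,1/2)$ is $O(n\ls_S(\hs)+d)$ for \emph{every} sample $S$.

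Now redraw $U$ until $M(U,1/2)\le2\mu$. At least half of all splits are accepted, so redrawing at most doubles the probability of any event. In particular, it at most doubles the probability that the Chernoff bound for the hold-out estimate fails. The accepted classifier thus has error $O(\tau+\eps)$ with high probability, which is already optimal in the small error regime.

\subsection{Improved Approach: Reweighting the Split}

Two things inflate the coefficient of $\tau$ above. The first is the fixed threshold. If $u$ is instead uniform on $[\theta,1-\theta]$, with $\theta\le1/4$, the mean of $M$ drops to $\mu\le(1+O(\theta))\,n\ls_S(\hs)+O(d/\theta)$. For the best $\theta$, this reads $\sqrt\mu\le\sqrt{n\ls_S(\hs)}+O(\sqrt d)$.

The second is the acceptance level $2\mu$. Lowering it to $(1+\theta)\mu$ guarantees an acceptance probability of only about $\theta$, which costs a term $\ln(1/\theta)$. However, if few candidates are near or below the mean, then those few must on average be far below it, and this gain pays for their rarity. Exponential weights make the trade automatically. Applying them to $\sqrt M$, whose fluctuations are of constant order, lets one temperature serve for every $\tau$.

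\begin{algorithm}[H]
\caption{Reweighted hold-out}\label{alg}
\KwIn{A training sequence $S$ of length $m$, and $\delta\in(0,1)$.}
Set $\lambda=\sqrt{2\ln(5/\delta)}$, and let $\pi$ be the uniform distribution on candidates $(U,u)$\;
Draw one candidate with density $e^{-\lambda\sqrt{M(U,u)}}/Z$ relative to $\pi$, where $Z=\E_\pi\big[e^{-\lambda\sqrt M}\big]$\;
\Return{$\hh=f_{U,u}$}\;
\end{algorithm}

\begin{remark}
The parameter $\theta$ appears only in the analysis. The interval $[\theta,1-\theta]$ contains at least half of all thresholds, so not knowing $\theta$ costs a factor of $2$ in our bound on $Z$.
\end{remark}

\section{Conclusion}

The theorem of \citet{ahv}, and its optimal strengthening, follow from a leave-one-out inequality and one reweighted draw of a hold-out split. Algorithm~\ref{alg} makes exponentially many ERM calls, but Appendix~\ref{app:efficient} shows that $4m^2$ suffice. For the bound with coefficient $2.1$ alone, \citet{ahv} need only logarithmically many. We do not know how few calls are needed for coefficient~$1$.

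\appendix

\section{Preliminaries for Proof}\label{app:prelim}

Recall that $k=\lfloor m/2\rfloor$ and $n=m-k$, so that $m/2\le n\le k+1$. We use two textbook facts. The first is the estimate behind the usual $\sqrt{d/m}$ uniform convergence theorem.

\begin{fact}[{Rademacher bound; \citealp[Sections~3.2 and~4.3]{dl}}]\label{fact:rad}
There is a universal constant $K>0$ such that, if $\cH$ has VC dimension $d\ge1$, then for any points $x_1,\dots,x_q\in\cX$ and independent uniform signs $\sigma_1,\dots,\sigma_q$,
\[
\E\Big[\max_{h\in\cH}\sum_{i=1}^q\sigma_ih(x_i)\Big]\le K\sqrt{dq}.
\]
\end{fact}

\begin{fact}[{Bernstein's inequality; \citealp[Section~2.8]{blm}}]\label{fact:bern}
Let $X$ be a sum of independent $[0,1]$-valued random variables with $\E X\le a$, and let $t>0$. With probability at least $1-e^{-t}$ we have $X\le a+\sqrt{2at}+t$, and hence $\sqrt X\le\sqrt a+\sqrt t$.
\end{fact}

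\section{Analysis of Algorithm~\ref{alg}}\label{app:analysis}

The theorem follows from two lemmas about the normalizing constant $Z$. The first is probabilistic and uses no property of $\cH$. The second is deterministic.

\begin{lemma}\label{lem:measure}
In expectation over $S\sim\cD^m$ and the draw of $\hh$,
\[
\E\Big[Z\,e^{\lambda\sqrt{n\ls_\cD(\hh)}}\Big]\le2e^{\lambda^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:Z}
For every training sequence $S$,
\[
Z\ge\tfrac12\exp\Big(-\lambda\big(\sqrt{n\ls_S(\hs)}+K\sqrt{2d}\,\big)\Big).
\]
\end{lemma}

We first deduce the theorem and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $e^{-\lambda^2/2}=\delta/5$. By Lemma~\ref{lem:measure} and Markov's inequality, $Ze^{\lambda\sqrt{n\ls_\cD(\hh)}}\le\frac12e^{\lambda^2}$ except with probability $4\delta/5$. Inserting Lemma~\ref{lem:Z} and taking logarithms gives
\[
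\sqrt{n\ls_\cD(\hh)}\le\sqrt{n\ls_S(\hs)}+K\sqrt{2d}+\lambda .
\]
By Fact~\ref{fact:bern}, $\sqrt{\ls_S(\hs)}\le\sqrt\tau+\sqrt{\ln(5/\delta)/m}$ except with probability $\delta/5$. Divide the display by $\sqrt n$ and use $n\ge m/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
The factor $Z$ cancels the denominator of the density in Algorithm~\ref{alg}. Since $\pi$ does not depend on $S$, the expectation equals
\[
\E_{(U,u)\sim\pi}\,\E_S\Big[e^{\lambda(\sqrt a-\sqrt M)}\Big],
\qquad\text{where } a=n\ls_\cD(f_{U,u})\text{ and }M=M(U,u).
\]
Fix $(U,u)$ and condition on $S_U$. Then $a$ is fixed and $M$ is binomial with mean $a$. If $a=0$, the integrand is at most $1$. If $a>0$, then $\sqrt a-\sqrt M\le(a-M)/\sqrt a$ whenever $M\le a$, so in all cases
\[
e^{\lambda(\sqrt a-\sqrt M)}\le1+e^{t(a-M)},\qquad t=\lambda/\sqrt a .
\]
Finally, $\E\,e^{t(a-M)}\le e^{a(t+e^{-t}-1)}\le e^{at^2/2}=e^{\lambda^2/2}$, and $1+e^{\lambda^2/2}\le2e^{\lambda^2/2}$.
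\end{proof}

For Lemma~\ref{lem:Z} we need the leave-one-out inequality. For $U\subseteq[m]$ and $i\notin U$, let
\[
p_U(i)=2^{-|U|}\sum_{T\subseteq U}\ell_i(h_T)
\]
be the fraction of the voters trained inside $U$ that err on the $i$th example.

\begin{lemma}[{\citealp{hs}; see also \citealp[Lemma~2.1]{mqz}}]\label{lem:loo}
For every $S$, every $W\subseteq[m]$, and every $\theta>0$,
\[
\sum_{i\in W}\big(p_{W-i}(i)-\theta\big)_+\le\sum_{i\in W}\ell_i(\hs)+\frac{K^2d}{4\theta}.
\]
\end{lemma}

\begin{proof}
Let $R=\{i\in W:p_{W-i}(i)>\theta\}$. Draw $T\subseteq W$ uniformly, and set $\sigma_i=-1$ if $i\in T$ and $\sigma_i=+1$ otherwise. Given $i\notin T$, the set $T$ is a uniform subset of $W-i$. Hence $p_{W-i}(i)=2\E\big[\ind[i\notin T]\,\ell_i(h_T)\big]$. As $\ind[i\notin T]=\ind[i\in T]+\sigma_i$,
\[
\sum_{i\in R}p_{W-i}(i)=2\E\sum_{i\in R\cap T}\ell_i(h_T)+2\E\sum_{i\in R}\sigma_i\ell_i(h_T).
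\]
Since $h_T$ is an ERM on $T$, the first term is at most $2\E\sum_{i\in T}\ell_i(\hs)=\sum_{i\in W}\ell_i(\hs)$. Since $2\ell_i(h)=1-y_ih(x_i)$, the second term equals $\E\sum_{i\in R}(-\sigma_iy_i)h_T(x_i)$. The set $R$ does not depend on $T$, and the $-\sigma_iy_i$ are independent uniform signs, so Fact~\ref{fact:rad} bounds this by $K\sqrt{d|R|}\le\theta|R|+K^2d/(4\theta)$. Subtract $\theta|R|$ from both sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
Fix $S$ and put $s=\sqrt{n\ls_S(\hs)}$. Draw a uniform $k$-set $U\subseteq[m]$ and a uniform index $i\notin U$. Then $W=U\cup\{i\}$ is a uniform $(k+1)$-set, and given $W$, the index $i$ is uniform in $W$. Averaging Lemma~\ref{lem:loo} over $W$ and using $n\le k+1$ gives, for every $\theta>0$,
\begin{equation}\label{eq:avg}
n\,\E\big(p_U(i)-\theta\big)_+
=\frac n{k+1}\,\E\sum_{j\in W}\big(p_{W-j}(j)-\theta\big)_+
\le s^2+\frac{K^2d}{4\theta}.
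\end{equation}
Now set $r=K\sqrt{d/2}$ and $\theta=r/(2s+4r)\in(0,1/4]$, and draw $u$ uniformly from $[\theta,1-\theta]$, independently of $(U,i)$. If $y_i=-1$, then $f_{U,u}$ errs on example $i$ exactly when $u<p_U(i)$. If $y_i=+1$, it errs exactly when $u\ge1-p_U(i)$. In both cases the probability of an error over $u$ is at most $(p_U(i)-\theta)_+/(1-2\theta)$. So \eqref{eq:avg} yields
\begin{equation}\label{eq:mean}
\E\,M(U,u)\le\frac{s^2+r^2/(2\theta)}{1-2\theta}
=\frac{(s^2+rs+2r^2)(s+2r)}{s+r}\le(s+2r)^2 .
\end{equation}
The law of $(U,u)$ is $\pi$ conditioned on an event of probability $1-2\theta\ge1/2$. The function $v\mapsto e^{-\lambda\sqrt v}$ is convex and decreasing. By Jensen's inequality,
\[
Z\ge\tfrac12\,\E\,e^{-\lambda\sqrt{M(U,u)}}\ge\tfrac12\,e^{-\lambda(s+2r)},
\]
and $2r=K\sqrt{2d}$.
\end{proof}

This completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}.

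\section{Oracle-efficient Learner}\label{app:efficient}

This appendix is not needed for the results above. It shows that both exponentially large averages in Algorithm~\ref{alg} can be sampled.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, there is a learner that makes $4m^2$ ERM calls, returns a thresholded vote of $m$ hypotheses, and has error $\tau+O(\sqrt{\tau\eps}+\eps)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $\lambda=\sqrt{2\ln(11/\delta)}$. We may assume $m\ge\lambda^2$, since otherwise $\eps=\Omega(1)$. A \emph{sampled candidate} consists of $(U,u)\sim\pi$ together with $m$ independent uniform subsets $T$ of $U$. Its classifier and hold-out count are as in \eqref{eq:cand}, with the vote averaged over these $m$ subsets only. The learner draws $4m$ independent sampled candidates, with hold-out counts $M_1,\dots,M_{4m}$. It returns the $j$th classifier with probability proportional to $e^{-\lambda\sqrt{M_j}}$. Let $Z=\frac1{4m}\sum_je^{-\lambda\sqrt{M_j}}$.

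The index sets and thresholds are independent of $S$. Conditionally on them, the proof of Lemma~\ref{lem:measure} applies unchanged, with $\pi$ replaced by the uniform distribution on the $4m$ sampled candidates. By Markov's inequality, except with probability $8\delta/11$,
\begin{equation}\label{eq:markov}
Ze^{\lambda\sqrt{n\ls_\cD(\hh)}}\le\tfrac14e^{\lambda^2}.
\end{equation}

To bound $Z$ from below, fix $S$ and set $s=\sqrt{n\ls_S(\hs)}$, $r=\sqrt{K^2d+1/4}$, $\theta=r/(2s+4r)$, and $b=s+2r$. Given $U$ and $i\notin U$, the fraction $\hat p$ of the $m$ voters that err on example $i$ has mean $p=p_U(i)$ and variance at most $1/(4m)$. Since $(v-\theta/2)_+\le v^2/(2\theta)$ for all real $v$,
\[
(\hat p-\theta)_+\le(p-\theta/2)_++\frac{(\hat p-p)^2}{2\theta}.
\]
Applying \eqref{eq:avg} at level $\theta/2$ gives $n\E(\hat p-\theta)_+\le s^2+r^2/(2\theta)$. As in \eqref{eq:mean}, a sampled candidate conditioned on $u\in[\theta,1-\theta]$ therefore has expected hold-out count at most $b^2$.

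Let $J$ index the sampled candidates whose threshold lies in $[\theta,1-\theta]$. By Hoeffding's inequality, $|J|\ge m\ge n$ except with probability $e^{-m/2}\le\delta/11$. Given such a $J$, apply Fact~\ref{fact:bern} to $\sum_{j\in J}M_j/n$ with $t=\lambda^2/2$. Except with probability $\delta/11$, it gives $\frac1{|J|}\sum_{j\in J}M_j\le(b+\lambda)^2$. Jensen's inequality then gives $Z\ge\frac14e^{-\lambda(b+\lambda)}$, and \eqref{eq:markov} becomes
\[
\sqrt{n\ls_\cD(\hh)}\le\sqrt{n\ls_S(\hs)}+2r+2\lambda .
\]
By Fact~\ref{fact:bern}, $\sqrt{\ls_S(\hs)}\le\sqrt\tau+\lambda/\sqrt{2m}$ except with probability $\delta/11$. The failure probabilities sum to $\delta$, and outside these events $\sqrt{\ls_\cD(\hh)}\le\sqrt\tau+O(\sqrt\eps)$. Squaring finishes the proof.
\end{proof}

\end{document}
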